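# Limiting subdifferentials of indefinite integrals in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a continuous function on an open subset of $\mathbb R^n$ with locally integrable weak gradient $f$. For $n=1$ and bounded $f$, Chieu computed the limiting subdifferential $\partial F(x)$ from $f$. We give a formula for every $n$. If $f$ has bounded mean oscillation near $x$ and $1\le q\le\infty$, then $p\in\partial F(x)$ if and only if $\|h\nabla u+(f-p)u\|_q/\|u\|_q$ can be made arbitrarily small with $h>0$ and with $u$ supported arbitrarily near $x$. If $n=1$ or $q=\infty$, no oscillation bound is needed and the distance from $p$ to $\partial F(x)$ is recovered exactly. Chieu's formula itself extends to all integrable $f$. For $n\ge2$ and $q<\infty$, we estimate the distance with the optimal exponent $(n-1)/q$. In this case we also show that the oscillation bound cannot be replaced by any bound tending to infinity at small scales.

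*Keywords:* Indefinite integral; Limiting subdifferential; Weak gradient; Bounded mean oscillation; Weighted Poincaré inequality

## 1. Introduction

The Clarke subdifferential $\partial_CF(x)$ of a Lipschitz function on $\mathbb R^n$ can be read off from the gradient outside any null set [6, Theorem 2.5.1]. This is harder for the limiting subdifferential $\partial F(x)$ of Mordukhovich [13], because the Fréchet subgradients that generate it may occur only on a null set. On the line the problem was solved by Chieu [5, Theorem 3.1]. If $f\in L^\infty[a,b]$, $F(x)=\int_a^xf(t)\,dt$ and $x\in(a,b)$, then

$$\partial F(x)=[f^-(x),f^+_+(x)]\cup[f^-_-(x),f^+(x)].\tag{1.1}$$

Here $f^-(x)$ and $f^+(x)$ are the essential lower and upper limits of $f$ at $x$, $f^+_+(x)$ is the essential upper limit from the right, and $f^-_-(x)$ is the essential lower limit from the left.

The proof of (1.1) uses a theorem of Borwein and Fitzpatrick [1], which recovers $\partial F$ from the mapping $\partial_CF$ for Lipschitz functions of one variable. This route is closed in higher dimensions. Example 4.1 gives two Lipschitz functions whose gradients have the same essential range on every open set, but whose limiting subdifferentials differ.

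In the first part of this paper we find a formula that works in every dimension and admits unbounded integrands. Let $F$ be continuous with weak gradient $f$, and let $1\le q\le\infty$. Assume that $n=1$, or $q=\infty$, or $f$ has bounded mean oscillation near $x$. Theorem 3.1 shows that $p\in\partial F(x)$ if and only if there are numbers $h_k>0$ and continuous Sobolev functions $u_k$, with supports shrinking to $x$, such that

$$\|u_k\|_q=1,\qquad \|h_k\nabla u_k+(f-p)u_k\|_q\to0.\tag{1.2}$$

Thus the limiting subgradients are the local approximate joint eigenvalues of the linear operators $h\partial_i+f_i$. Like (1.1), this condition is exact and uses only the values of $f$ almost everywhere. It applies to every Lipschitz function on $\mathbb R^n$. We also obtain (1.1) for $f\in L^1$, a separation theorem for the nonconvex set $\partial F(x)$, and an exact description of the limiting subgradients of Lipschitz integral functionals on $\mathbb R^n$.

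In the second part we show that, for $n\ge2$ and $q<\infty$, the exponent in Theorem 3.1 is optimal and the mean oscillation cannot be allowed to grow at small scales.

There are several earlier descriptions of subdifferentials by averages of the gradient, among them the mollifier subgradients of [9] and the recent representation of $\partial_CF$ by density measures [15]. These sets change sign when $F$ does, so they cannot equal $\partial F$ in general: compare $|t|$ and $-|t|$.

The operator $h\nabla+\nabla F$ is Witten's deformed differential [16]. For smooth $F$, its behavior for small $h$ is known to reflect the critical points of $F$; see [11]. The closest results of this kind that we know are those of [3], relating small Fisher information to approximate stationarity, and of [4], identifying the Polyak–Łojasiewicz constant with a limit of log-Sobolev constants. Both concern smooth potentials.

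In the smooth case, the lower bound behind (1.2) for $q=2$ follows from integration by parts and an upper bound on $\Delta F$. No such bound is available here. We use instead the chain-of-cubes method from the theory of Poincaré inequalities (see [10]), with chains chosen by successive minimization. To our knowledge, the characterization (1.2) is new even for Lipschitz functions.

Section 2 collects definitions and auxiliary facts. Section 3 contains the main theorem and its consequences, and Section 4 the counterexamples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $m$ for Lebesgue measure. The open Euclidean ball is $B(y,s)$, and a *cube* is a set $Q(y,s)=y+(-s,s)^n$. The mean of $g$ over a cube $Q$ is $g_Q$. The $L^q$ norm over a set $E$ is $\|\cdot\|_{q,E}$, with $E$ omitted when $E=\mathbb R^n$. Throughout, $U\subset\mathbb R^n$ is open.

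**Definition 2.1** (See [13]). Let $F:U\to\mathbb R$ be continuous. The *Fréchet subdifferential* $\hat\partial F(y)$ consists of the vectors $\xi$ such that

$$\liminf_{z\to y}\frac{F(z)-F(y)-\langle\xi,z-y\rangle}{|z-y|}\ge0.$$

The *limiting subdifferential* $\partial F(x)$ is the closed set of all limits of sequences $\xi_k\in\hat\partial F(y_k)$ with $y_k\to x$.

We say that a continuous function $G$ has *slope at least $\delta$* on an open set $V$ if $|\xi|\ge\delta$ for all $y\in V$ and $\xi\in\hat\partial G(y)$. By compactness of closed balls,

$$\operatorname{dist}(p,\partial F(x))=\sup\{\delta\ge0\mid F-\langle p,\cdot\rangle\text{ has slope at least }\delta\text{ near }x\},\tag{2.1}$$

where the distance to the empty set is $+\infty$.

**Definition 2.2.** An *indefinite integral* of $f\in L^1_{\rm loc}(U;\mathbb R^n)$ is a continuous function $F:U\to\mathbb R$ whose weak gradient is $f$. The *mean oscillation* of $f$ on a cube $Q$ is $m(Q)^{-1}\int_Q|f-f_Q|\,dm$. We put

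$$K_f(x):=\lim_{r\downarrow0}\ \sup_{Q\subset Q(x,r)}\frac1{m(Q)}\int_Q|f-f_Q|\,dm.$$

Thus $K_f(x)<\infty$ means that $f$ has bounded mean oscillation near $x$. This holds whenever $F$ is Lipschitz near $x$.

The first lemma is a form of the decrease principle [7, Chapter 3].

**Lemma 2.1.** *Let $G$ be continuous on $\overline B(y,\rho)$, with slope at least $\delta>0$ on $B(y,\rho)$. Then $\min_{\overline B(y,\rho)}G\le G(y)-\delta\rho$.*

**Proof.** Let $z_\varepsilon$ minimize $G(z)+\delta(|z-y|^2+\varepsilon^2)^{1/2}$ on the closed ball. If $z_\varepsilon$ were interior, $G$ would have a Fréchet subgradient of norm less than $\delta$ there. Hence $|z_\varepsilon-y|=\rho$ and $G(z_\varepsilon)+\delta\rho\le G(y)+\delta\varepsilon$. Let $\varepsilon\downarrow0$. □

**Lemma 2.2.** *Let $G$ be absolutely continuous on $[\alpha,\beta]$, $g=G'$, and $\delta>0$. Then $G$ has slope at least $\delta$ on $(\alpha,\beta)$ if and only if there is $\gamma\in[\alpha,\beta]$ such that*

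$$g\ge\delta\ \text{ a.e. on }(\alpha,\gamma),\qquad g\le-\delta\ \text{ a.e. on }(\gamma,\beta).\tag{2.2}$$

**Proof.** Suppose the slope is at least $\delta$. Then $G$ has no local minimum in $(\alpha,\beta)$. Let $\gamma$ maximize $G$ on $[\alpha,\beta]$. If $s<t<\gamma$ and $G(t)<G(s)$, the minimum of $G$ on $[s,\gamma]$ is interior, which is impossible. So $G$ is nondecreasing on $[\alpha,\gamma]$, and likewise nonincreasing on $[\gamma,\beta]$. Since $g(t)\in\hat\partial G(t)$ a.e., we obtain (2.2).

Conversely, assume (2.2) and let $\xi\in\hat\partial G(t)$. If $t\le\gamma$, then $G(t-s)\le G(t)-\delta s$ for small $s>0$, so $\xi\ge\delta$. If $t\ge\gamma$, the same argument on the right gives $\xi\le-\delta$. □

The next two lemmas are standard consequences of classical inequalities.

**Lemma 2.3.** *Let $G$ be an indefinite integral of $g$ near the closure of $Q=Q(y,s)$. If the mean oscillation of $g$ is at most $M$ on every cube contained in $Q$, then*

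$$|G(z)-G(y)-\langle g_Q,z-y\rangle|\le C_0Ms\qquad(z\in Q),$$

*where $C_0$ depends only on $n$.*

**Proof.** The John–Nirenberg inequality [12] gives $\|g-g_Q\|_{2n,Q}\le C_nMs^{1/2}$. Morrey's inequality [2, Section 9.3] bounds the oscillation of a continuous $H\in W^{1,2n}(Q)$ by $C_ns^{1/2}\|\nabla H\|_{2n,Q}$. Apply it to $H=G-\langle g_Q,\cdot\rangle$. □

**Lemma 2.4.** *Let $1\le q<\infty$, and let $\phi$ be a continuous function on $Q=Q(y,s)$ with $|\phi-\ell|\le A$ for some affine function $\ell$. For every $v\in W^{1,q}(Q)$ there is $a\in\mathbb R$ such that*

$$\|(v-a)e^{-\phi}\|_{q,Q}\le4ne^{2A}s\,\|e^{-\phi}\nabla v\|_{q,Q}.$$

*If $v$ has compact support in $Q$, one can take $a=0$.*

**Proof.** At the cost of the factor $e^{2A}$ we may assume $\phi=\ell$. By density we may assume that $v$ is smooth up to the boundary. After normalization, $e^{-q\ell}\,dm$ is a product of probability measures $w_i(t)\,dt$ on intervals $I_i$ of length $2s$, and each $w_i$ is monotone.

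Let $t_0$ be an endpoint of $I_i$ at which $w_i$ is largest. For smooth $\psi$, Hölder's inequality and monotonicity give

$$|\psi(t)-\psi(t_0)|^qw_i(t)\le(2s)^{q-1}\int_{I_i}|\psi'|^qw_i.$$

Hence $\|\psi-\psi(t_0)\|\le2s\|\psi'\|$ in $L^q(w_i\,dt)$. Applied in the first variable, this proves the assertion for compactly supported $v$.

Let $E_i$ denote averaging in the $i$th variable against $w_i$. It is a contraction of the weighted $L^q$ space, so the last inequality gives $\|v-E_iv\|\le4s\|\partial_iv\|$. Take $a=E_1\cdots E_nv$ and use $v-a=\sum_iE_1\cdots E_{i-1}(v-E_iv)$. □

The constant in Lemma 2.4 does not depend on $\nabla\ell$. This is what allows unbounded integrands below.

## 3. Limiting subdifferential of an indefinite integral

For an open set $V\subset U$, let $\mathcal T(V)$ be the set of nonzero continuous functions $u\in W^{1,1}(\mathbb R^n)$ with compact support in $V$. For $1\le q\le\infty$, $h>0$ and $p\in\mathbb R^n$, define

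$$\lambda_q(h,V,p):=\inf_{u\in\mathcal T(V)}\frac{\|h\nabla u+(f-p)u\|_q}{\|u\|_q},\qquad
\Lambda_q(x,p):=\lim_{r\downarrow0}\ \inf_{h>0}\lambda_q(h,Q(x,r),p).$$

The limit exists in $[0,\infty]$ by monotonicity, and $\Lambda_q(x,p)=0$ is condition (1.2). The quotient does not change when $u$ is replaced by $|u|$, so we may take $u\ge0$. If $q<\infty$ and $f\in L^q_{\rm loc}$, mollification shows that we may also take $u\in C_c^\infty(V)$.

**Theorem 3.1.** *Let $F$ be an indefinite integral of $f\in L^1_{\rm loc}(U;\mathbb R^n)$. Let $x\in U$, $p\in\mathbb R^n$ and $1\le q\le\infty$, and put $d:=\operatorname{dist}(p,\partial F(x))$. Then:*

(i) *$\Lambda_q(x,p)\le d$.*

(ii) *If $n=1$ or $q=\infty$, then $\Lambda_q(x,p)=d$.*

(iii) *If $q<\infty$ and $K_f(x)<\infty$, then for every real $\delta$ with $0<\delta\le d$,*

$$\Lambda_q(x,p)\ge c_n\,\delta\left(\frac{\delta}{\delta+K_f(x)}\right)^{(n-1)/q},\tag{3.1}$$

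*where $c_n>0$ depends only on $n$.*

*Consequently, if $n=1$, or $q=\infty$, or $K_f(x)<\infty$, then*

$$\partial F(x)=\{p\in\mathbb R^n\mid\Lambda_q(x,p)=0\}.\tag{3.2}$$

**Proof.** Put $G:=F-\langle p,\cdot\rangle$ and $g:=f-p$. We use freely the product and chain rules for continuous $W^{1,1}_{\rm loc}$ functions.

*Step 1. Proof of* (i). We may assume $d<\infty$. Fix $\varepsilon>0$ and a cube $Q(x,r)\subset U$. Choose $y\in Q(x,r)$ and $\xi\in\hat\partial F(y)$ with $|\xi-p|<d+\varepsilon$. There is $s>0$ such that $\overline B(y,2s)\subset Q(x,r)$ and, on this ball,

$$H(z):=F(z)-F(y)-\langle\xi,z-y\rangle+2\varepsilon|z-y|\ge\varepsilon|z-y|.$$

Take $0\le\chi\in C_c^\infty(B(y,2s))$ with $\chi=1$ on $B(y,s)$. As is usual for Witten's operator, we test with $u=\chi e^{-H/h}$. Almost everywhere,

$$h\nabla u+gu=\Big(\xi-p-2\varepsilon\frac{z-y}{|z-y|}\Big)u+he^{-H/h}\nabla\chi.$$

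The last term has norm at most $he^{-\varepsilon s/h}\|\nabla\chi\|_q$. Since $H$ is continuous and $H(y)=0$, we have $\|u\|_q\ge\kappa e^{-\varepsilon s/(2h)}$ with $\kappa>0$ independent of $h$. Therefore

$$\limsup_{h\downarrow0}\lambda_q(h,Q(x,r),p)\le d+3\varepsilon,\tag{3.3}$$

which proves (i).

For the lower bounds we may assume $d>0$. Fix $0<\delta<d$. By (2.1), we can choose $r>0$ such that $\overline Q(x,6r)\subset U$ and $G$ has slope at least $\delta$ on $Q(x,6r)$. In case (iii), put $M:=K_f(x)+\delta$ and decrease $r$ so that the mean oscillation of $g$ is at most $M$ on every cube contained in $Q(x,6r)$.

Let $h>0$ and $0\le u\in\mathcal T(Q(x,r))$ be arbitrary, with $\|h\nabla u+gu\|_q<\infty$.

*Step 2. Proof of* (ii). It suffices to prove

$$\|h\nabla u+gu\|_q\ge\delta\|u\|_q\tag{3.4}$$

and then let $\delta\uparrow d$.

Suppose first that $n=1$ and $q<\infty$. Take $\gamma$ from Lemma 2.2 for the interval $[x-r,x+r]$, and let $\sigma(t)=\operatorname{sign}(\gamma-t)$. With $u^0:=1$,

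$$\int\sigma u^{q-1}(hu'+gu)\,dt=\frac{2h}{q}u(\gamma)^q+\int|g|u^q\,dt\ge\delta\|u\|_q^q.$$

Hölder's inequality gives (3.4).

Now let $q=\infty$ and let $n$ be arbitrary. Normalize $u$ so that $\max u=u(y)=1$, and put $\lambda=\|h\nabla u+gu\|_\infty$. Given $\varepsilon\in(0,1)$, choose $s>0$ with $u\ge1-\varepsilon$ on $\overline B(y,s)$. On this ball the continuous function $G+h\log u$ has weak gradient $(h\nabla u+gu)/u$, so it is Lipschitz with constant $\lambda/(1-\varepsilon)$. Hence

$$G(z)\ge G(z)+h\log u(z)\ge G(y)-\frac{\lambda s}{1-\varepsilon}\qquad(z\in\overline B(y,s)).$$

Lemma 2.1 gives $\lambda\ge(1-\varepsilon)\delta$, and (3.4) follows.

*Step 3. Reduction of* (iii) *to a weighted inequality.* From now on $q<\infty$, and $C$ denotes positive constants depending only on $n$. Put

$$\rho:=h/M,\qquad\tau:=\delta/M\in(0,1],\qquad w:=e^{-G/h},\qquad v:=u/w.$$

Extend $v$ by zero, and set

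$$\Phi:=w|\nabla v|=h^{-1}|h\nabla u+gu|.$$

Since $\Phi\in L^q$ and $w$ is continuous and positive, $v\in W^{1,q}(\mathbb R^n)$. We shall prove

$$\|u\|_q\le C\rho\,\tau^{-1-(n-1)/q}\|\Phi\|_q.\tag{3.5}$$

Because $\rho/\tau=h/\delta$, this gives (3.1) for $\delta<d$. The case $\delta=d<\infty$ follows by continuity.

If $\rho\ge r$, Lemma 2.3 shows that $G/h$ is within $C_0$ of an affine function on $Q(x,r)$. Lemma 2.4 with $a=0$ then gives $\|u\|_q\le Cr\|\Phi\|_q$, which implies (3.5). So assume $\rho<r$.

For $y\in Q(x,4r)$ write

$$D(y):=Q(y,\rho),\qquad D^*(y):=Q(y,2\rho),\qquad b(y):=\|\Phi\|_{q,D^*(y)}.$$

By Lemma 2.3, $G/h$ is within $2C_0$ of an affine function on $D^*(y)\subset Q(x,6r)$. Lemma 2.4 provides a number $a(y)$ with

$$\|(v-a(y))w\|_{q,D^*(y)}\le C\rho\,b(y).\tag{3.6}$$

If $y\notin Q(x,3r)$, then $v=0$ on $D^*(y)$, and so $a(y)=0$.

Lemma 2.3 also gives $w(z)\ge e^{-C_0}w(y)$ for those $z\in D(y)$ with $\langle g_{D(y)},z-y\rangle\le0$. These points fill at least half of $D(y)$. Hence

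$$(2\rho)^{n/q}w(y)\le C\|w\|_{q,D(y)}.\tag{3.7}$$

*Step 4. Descending chains.* Fix $y\in Q(x,2r)$ and put $y_0=y$. As long as $y_j\in Q(x,3r)$, let $y_{j+1}$ minimize $G$ on the closure of $D(y_j)$. Lemma 2.1 gives

$$G(y_{j+1})\le G(y_j)-\delta\rho,\quad\text{that is,}\quad w(y_{j+1})\ge e^\tau w(y_j).\tag{3.8}$$

Since $G$ is bounded on $Q(x,6r)$, the chain stops at some $y_\nu\in Q(x,4r)\setminus Q(x,3r)$ with $\nu\ge1$. In particular $a(y_\nu)=0$.

The choice of exact minimizers keeps the chain from returning close to itself. Indeed, if $i\ge j+2$, then

$$G(y_i)<G(y_{j+1})=\min_{\overline{D(y_j)}}G,$$

so $|y_i-y_j|_\infty>\rho$. Comparing volumes, separately for even and odd indices, we get

$$\sum_{j=0}^{\nu}\mathbf 1_{D^*(y_j)}\le2\cdot5^n.\tag{3.9}$$

For $0\le j<\nu$ we have $D(y_{j+1})\subset D^*(y_j)\cap D^*(y_{j+1})$. By (3.6),

$$|a(y_j)-a(y_{j+1})|\,\|w\|_{q,D(y_{j+1})}\le C\rho\,\big(b(y_j)+b(y_{j+1})\big).$$

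Moreover, $w\le w(y_1)$ on $D(y)$. Together with (3.8) and (3.7), this gives

$$\|w\|_{q,D(y)}\le(2\rho)^{n/q}w(y_1)\le Ce^{-j\tau}\|w\|_{q,D(y_{j+1})}.$$

Now write

$$u=(v-a(y_0))w+\sum_{j=0}^{\nu-1}\big(a(y_j)-a(y_{j+1})\big)w.$$

Using (3.6), the two preceding estimates and $e^\tau\le e$, we obtain

$$\|u\|_{q,D(y)}\le C\rho\sum_{j=0}^{\nu}e^{-j\tau}b(y_j).\tag{3.10}$$

*Step 5. Summation.* Since $\sum_{j\ge0}e^{-j\tau}\le2/\tau$, Hölder's inequality turns (3.10) into

$$\|u\|_{q,D(y)}^q\le(C\rho)^q\tau^{1-q}\int\Phi(z)^q\sum_{j=0}^{\nu}e^{-j\tau}\mathbf 1_{D^*(y_j)}(z)\,dz.$$

If $z\in D^*(y_j)$, then $|z-y|_\infty\le(j+2)\rho$. By (3.9), the sum under the integral is therefore at most $Ce^{-\tau|z-y|_\infty/\rho}$.

Let $Z=(x+2\rho\mathbb Z^n)\cap Q(x,2r)$. The cubes $D(y)$, $y\in Z$, cover $Q(x,r)$ up to a null set. For every $z$,

$$\sum_{y\in Z}e^{-\tau|z-y|_\infty/\rho}\le C\sum_{i\ge0}(i+1)^{n-1}e^{-\tau i}\le C\tau^{-n}.$$

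Summing over $y\in Z$ gives $\|u\|_q^q\le(C\rho)^q\tau^{1-q-n}\|\Phi\|_q^q$. This is (3.5), so (iii) is proved.

Finally, (3.2) follows from (i)–(iii) because $\partial F(x)$ is closed. □

**Remark 3.1.** By (3.3), the theorem remains true if $\inf_{h>0}$ in the definition of $\Lambda_q$ is replaced by $\liminf_{h\downarrow0}$ or by $\limsup_{h\downarrow0}$. In particular, one can require $h_k\to0$ in (1.2).

For $n=1$ the set (3.2) can be evaluated by an elementary argument. The essential limits in (1.1) are now allowed to be infinite.

**Corollary 3.1.** *Let $f\in L^1[a,b]$ and $F(x)=\int_a^xf(t)\,dt$. For $x\in(a,b)$ and $1\le q\le\infty$,*

$$\partial F(x)=\{p\mid\Lambda_q(x,p)=0\}=\mathbb R\cap\big([f^-(x),f^+_+(x)]\cup[f^-_-(x),f^+(x)]\big).$$

**Proof.** The first equality is (3.2). By (2.1) and Lemma 2.2, $p\notin\partial F(x)$ if and only if $g=f-p$ satisfies (2.2) on some interval centered at $x$, for some $\gamma$ and some $\delta>0$. This is possible with $\gamma>x$, $\gamma<x$ or $\gamma=x$ exactly when, respectively,

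$$p<f^-(x),\qquad p>f^+(x),\qquad\text{or}\qquad f^+_+(x)<p<f^-_-(x).$$

Take complements and use $f^+_+(x)\le f^+(x)$ and $f^-(x)\le f^-_-(x)$. □

**Example 3.1.** As in [5, Example 3.1], let $E\subset\mathbb R$ be a measurable set such that both $E$ and its complement have positive measure in every nondegenerate interval. Put

$$f(t)=-\operatorname{sign}(t)\big(1+|t|^{-1/2}\mathbf 1_E(t)\big)\qquad(0<|t|\le1).$$

This integrand is unbounded and nowhere continuous, so the formulae of [5] do not apply at $0$. Corollary 3.1 gives $\partial F(0)=(-\infty,-1]\cup[1,\infty)$.

The dual form of (3.2) is a separation theorem.

**Corollary 3.2.** *Let $F$ be an indefinite integral of $f$, and assume $n=1$ or $K_f(x)<\infty$. Then $p\notin\partial F(x)$ if and only if there are $r,\eta>0$ with the following property. For every $h>0$ there is a measurable field $\sigma_h:Q(x,r)\to\mathbb R^n$ such that $|\sigma_h|\le1$ and, in the sense of distributions,*

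$$\langle f-p,\sigma_h\rangle-h\operatorname{div}\sigma_h\ge\eta\quad\text{on }Q(x,r).\tag{3.11}$$

**Proof.** Write $T_hu=h\nabla u+(f-p)u$. If $p\notin\partial F(x)$, then (3.2) with $q=1$ gives $r,\eta>0$ such that $\eta\|u\|_1\le\|T_hu\|_1$ for all $h>0$ and $u\in C_c^\infty(Q(x,r))$. The functional $T_hu\mapsto\eta\int u$ is thus well defined on a subspace of $L^1(Q(x,r);\mathbb R^n)$, and its norm is at most one. By the Hahn–Banach theorem it is represented by a field $\sigma_h$ with $|\sigma_h|\le1$. This field satisfies (3.11) with equality.

Conversely, (3.11) gives $\eta\int u\le\int\langle\sigma_h,T_hu\rangle\le\|T_hu\|_1$ for $0\le u\in C_c^\infty(Q(x,r))$. Hence $\Lambda_1(x,p)\ge\eta$, and $p\notin\partial F(x)$. □

**Remark 3.2.** For Lipschitz $F$, Clarke's gradient formula shows that a *constant* field satisfies (3.11) for some $r,\eta>0$ exactly when $p\notin\partial_CF(x)$. On the line only one further field is needed, namely $\sigma(t)=\operatorname{sign}(x-t)$. It removes the gap between the two intervals in (1.1).

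The problem that motivated [5] was to compute the limiting subdifferential of an integral functional. The rules in [8,14] apply in infinite-dimensional spaces, but without regularity assumptions they give upper estimates for this set. In finite dimensions we obtain an exact description, although not a pointwise Leibniz rule.

**Corollary 3.3.** *Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and $\varphi:U\times\Omega\to\mathbb R$. Assume that each $\varphi(y,\cdot)$ is integrable, and that each $\varphi(\cdot,t)$ is Lipschitz with constant $L(t)$, where $L\in L^1(\mu)$. Put $J(y)=\int_\Omega\varphi(y,t)\,d\mu(t)$. Then $p\in\partial J(x)$ if and only if there are $h_k>0$ and smooth probability densities $u_k$, with supports shrinking to $x$, such that*

$$\int_U\Big|h_k\nabla u_k(y)+u_k(y)\Big(\int_\Omega\nabla_y\varphi(y,t)\,d\mu(t)-p\Big)\Big|\,dy\to0.$$

**Proof.** The function $J$ is Lipschitz, and $\varphi$ is jointly measurable. By the theorems of Rademacher and Fubini, $\int_\Omega\nabla_y\varphi(y,t)\,d\mu(t)$ is defined for a.e. $y$ and is the weak gradient of $J$. Apply (3.2) with $q=1$. □

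## 4. Sharpness of the results

We first show that, when $n\ge2$, the essential ranges of $f$ on open sets do not determine $\partial F$.

**Example 4.1.** With $E$ as in Example 3.1, let $\psi(t)=\int_0^t(2\cdot\mathbf 1_E(s)-1)\,ds$. Functions of this kind go back to Rockafellar; see [5, Remark 3.1]. Define Lipschitz functions on $\mathbb R^2$ by

$$F_\pm(t,z)=\psi(t+|z|)\pm\psi(t).$$

On any nonempty open subset of $\{z>0\}$, the pair $(\psi'(t+z),\psi'(t))$ takes each of the four values in $\{-1,1\}^2$ on a set of positive measure. Hence both $\nabla F_+$ and $\nabla F_-$ have essential range

$$R=\{(2,1),(0,1),(0,-1),(-2,-1)\}$$

there. On nonempty open subsets of $\{z<0\}$, both have essential range $R'$, the reflection of $R$ in the first axis. So the two gradients have the same essential range on every open set. In particular, $\partial_CF_+=\partial_CF_-$ everywhere.

If $\psi'(t)=1$, then

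$$F_+(t+s,z)-F_+(t,0)=2s+|z|+o(|s|+|z|),$$

so $(2,0)\in\hat\partial F_+(t,0)$. Such points $t$ are dense, and hence $(2,0)\in\partial F_+(0,0)$.

On the other hand, $F_-$ vanishes on $\{z=0\}$, so its Fréchet subgradients there lie in $\{0\}\times\mathbb R$. Elsewhere they lie in $\operatorname{co}R\cup\operatorname{co}R'$. These closed sets do not contain $(2,0)$. Thus $(2,0)\notin\partial F_-(0,0)$. Adding dummy variables gives examples for all $n\ge2$.

Our last result shows that neither the exponent nor the oscillation hypothesis in Theorem 3.1(iii) is an artifact of the proof.

**Theorem 4.1.** *Let $n\ge2$.*

(i) *For $1\le q<\infty$, the exponent $(n-1)/q$ in (3.1) cannot be replaced by a smaller one, even for Lipschitz functions and with a constant depending on $n$ and $q$.*

(ii) *Let $\omega:(0,\infty)\to[1,\infty)$ satisfy $\omega(s)\to\infty$ as $s\downarrow0$, and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing. There is a field $f$ on $\mathbb R^n$, with an indefinite integral $F$, such that $\Psi(|f|)\in L^1_{\rm loc}$ and*

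$$\frac1{(2s)^n}\int_{Q(y,s)}|f|\,dm\le4\omega(s)\quad\text{for all }y\in\mathbb R^n,\ s>0,\tag{4.1}$$

*but $0\notin\partial F(0)$ and $\Lambda_q(0,0)=0$ for every $1\le q<\infty$.*

**Proof.** We construct basins with narrow outlets, in the spirit of the classical "rooms and passages" domains. Write $y=(t,z)\in\mathbb R\times\mathbb R^{n-1}$, and put

$$N(y)=|t|+|z|,\qquad W(y)=\max\{0,1-|N(y)-2|\},\qquad P(y)=\min\{|z|,W(y)\}.$$

The function $P$ is $\sqrt2$-Lipschitz with values in $[0,1]$. It vanishes on the axis $\{z=0\}$ and outside $\{1<N<3\}$.

For $k\ge1$, take $L_k\ge1$ and $0<r_k\le2^{-k}/(12L_k)$, and put $x_k=(2^{-k},0)$. The compact sets $A_k=\{y\mid N(y-x_k)\le3r_k\}$ are disjoint and accumulate only at $0$. Define

$$F(y)=-t+\sum_{k\ge1}L_kr_kP\Big(\frac{y-x_k}{r_k}\Big).$$

The series converges uniformly and in $W^{1,1}$. So $F$ is an indefinite integral of a field $f$ with

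$$|f|\le1+\sqrt2\sum_kL_k\mathbf 1_{A_k}.\tag{4.2}$$

We claim that

$$1/\sqrt2\le\operatorname{dist}(0,\partial F(0))\le1.\tag{4.3}$$

The upper bound holds because $F=-t$ for $t<0$. For the lower bound it suffices to find, at each point $y$, a vector $(1,\zeta)$ with $|\zeta|\le1$ such that

$$F(y+s(1,\zeta))\le F(y)-s\quad\text{for small }s>0.$$

Indeed, every $\xi\in\hat\partial F(y)$ then satisfies $\langle\xi,(1,\zeta)\rangle\le-1$.

On the axis take $\zeta=0$. Near a point off the axis, at most one term of the series is nonzero. After rescaling, we need only arrange $P(y+s(1,\zeta))\le P(y)$ at points with $z\ne0$. If $P(y)=|z|$, take $\zeta=0$. Otherwise $P(y)=W(y)$, and we take $\zeta=-z/|z|$ for $t\ge0$ and $\zeta=z/|z|$ for $t<0$. Then $N$, and hence $W$, stays constant for small $s>0$. This proves (4.3).

Next let $v=\min\{1,\max\{0,\tfrac52-N\}\}$. Its gradient has norm at most $\sqrt2$ and vanishes outside $S=\{\tfrac32\le N\le\tfrac52\}$. On $S$ we have $W\ge\frac12$ and $|z|\le\frac52$, so $P\ge|z|/5$. Define $u_k$, supported in $A_k$, by

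$$u_k(x_k+r_ky)=v(y)e^{t-L_kP(y)}.$$

Then, almost everywhere,

$$(r_k\nabla u_k+fu_k)(x_k+r_ky)=e^{t-L_kP(y)}\nabla v(y).$$

Since $v=1$ and $P=0$ on $\{N\le1\}$, for $q<\infty$ we get

$$\frac{\|r_k\nabla u_k+fu_k\|_q^q}{\|u_k\|_q^q}\le\frac{2^{q/2}\int_Se^{qt-qL_k|z|/5}\,dy}{\int_{\{N\le1\}}e^{qt}\,dy}\le C_{n,q}L_k^{1-n}.$$

The supports of the $u_k$ shrink to $0$, and therefore

$$\Lambda_q(0,0)\le C'_{n,q}\liminf_{k\to\infty}L_k^{-(n-1)/q}.\tag{4.4}$$

To prove (i), take $L_k=L$ for all $k$. By (4.2), $F$ is Lipschitz and $K_f(0)\le5L$. Suppose (3.1) held with an exponent $\theta<(n-1)/q$, which we may take nonnegative. By (4.3) we could choose $\delta=1/\sqrt2$ and obtain $\Lambda_q(0,0)\ge cL^{-\theta}$, with $c>0$ independent of $L$. This contradicts (4.4) for large $L$.

To prove (ii), take $L_k=k$. By (4.3) and (4.4), $0\notin\partial F(0)$ and $\Lambda_q(0,0)=0$ for all finite $q$. Choose $s_k>0$ with $\omega\ge k$ on $(0,s_k]$, and then take $r_k$ so small that

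$$k\,m(A_k)\le2^{-k}(2s_k)^n,\qquad\Psi(1+\sqrt2k)\,m(A_k)\le2^{-k}.$$

The second condition and (4.2) give $\Psi(|f|)\in L^1_{\rm loc}$.

It remains to check (4.1) on a cube $Q(y,s)$. The terms of $\sum_kk\mathbf 1_{A_k}$ with $s\le s_k$ have sum at most $\omega(s)$ at each point, because the $A_k$ are disjoint. The remaining terms have total mean at most $\sum_k2^{-k}=1$. So the mean of $|f|$ is at most $1+\sqrt2(\omega(s)+1)\le4\omega(s)$. □
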